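# A Sharp Incentive Threshold for Deterministic Allocation in Fog Markets with Utility Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fog platform divides several resource types, spread over many nodes, among services whose demands may be finite. Nguyen, Le, and Bhargava proposed to allocate these resources at a non-wasteful and frugal market equilibrium. We determine how much of this solution survives when base demands, acceptable nodes, and utility limits are private. We consider deterministic mechanisms without money in which a lie multiplies the utility of a service by at most $\rho$. For each fixed $\rho<2/\sqrt3$, we construct systems with $N$ equal-budget services in which no such mechanism guarantees every service more than an $O(1/N)$ fraction of its equilibrium utility. The number of resource types in these systems depends only on $\rho$. Equal division already guarantees $1/N$. For $2/\sqrt3\le\rho\le2$, we give a mechanism that guarantees $\min\{\rho^2-1,\rho/2\}$, which is optimal in the worst case as $N\to\infty$. The limiting guarantee therefore jumps from $0$ to $1/3$ at $\rho=2/\sqrt3$. For deterministic strategy-proof mechanisms, the $O(1/N)$ bound holds with two resource types, and an $O(1/\sqrt N)$ bound holds with one.

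## I. Introduction

Fog computing serves requests at many small fog nodes (FNs) near the users. A request consumes resources such as CPU, memory, and bandwidth in fixed proportions, and a service usually has a bounded number of requests. Nguyen, Le, and Bhargava [1] model this setting as a Fisher market with utility limits. They select a market equilibrium (ME) that is *non-wasteful* and *frugal*, compute it by a generalized Eisenberg–Gale (GEG) program, and show that it is Pareto-optimal and fair.

The inputs to this program are known only to the services. The framework of [1] sets strategy-proofness aside and assumes price-taking behavior. We ask how far its incentives can be improved while every service keeps a good fraction of its equilibrium utility.

Earlier results suggest that a constant fraction should be attainable. Without utility limits, the Partial Allocation (PA) mechanism of Cole, Gkatzelis, and Goel [2] is strategy-proof and gives every agent a $1/e$ fraction. The strongest negative results that we know for this benchmark are also constants. They are $(N+1)/(2N)$ for strategy-proof mechanisms [2], and $\rho/2$ when a lie may gain a factor $\rho$ [3].

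We show that utility limits change the answer by a factor of order $N$. PA deters lies by withholding part of each bundle. However, a service that can reach its limit by lying must be served almost in full when it tells the truth. If its other options are scarce, it must receive one particular bundle almost in full. That bundle then becomes available, through a lie, to a service with different preferences. We repeat this step until the mechanism owes some service more than an FN can supply.

All of the following contributions concern deterministic mechanisms without money.

- *Impossibility below a threshold.* For each fixed incentive ratio $\rho<2/\sqrt3\approx1.155$, the best worst-case guarantee with equal budgets is $\Theta(1/N)$. The hard systems have a constant number of resource types, depending on $\rho$.

- *An optimal mechanism from the threshold on.* For $2/\sqrt3\le\rho\le2$ and arbitrary budgets, a rescaled ME guarantees $\min\{\rho^2-1,\rho/2\}$. No larger constant holds for all systems.

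- *Few resource types.* Under exact strategy-proofness, two resource types suffice for the $O(1/N)$ bound. With one type, where utilities are budget-additive, the worst-case guarantee is $O(1/\sqrt N)$.

Section II gives the model and the main theorem. Sections III and IV present the mechanism and the impossibility results. Section V treats few resource types. Related work and conclusions follow in Sections VI and VII.

## II. System Model and Problem Formulation

### A. System Model

A *system* has $N$ services with budgets $B_i>0$, $M$ FNs, and $R$ divisible resource types. FN $j$ holds $C_{j,r}>0$ units of type $r$. These data are public. A *bundle* is a nonnegative matrix $x=(x_{j,r})$. An *allocation* is a list of bundles, one per service, whose sum is at most $C$.

### B. Service Utility Model

Service $i$ privately knows a nonempty set $\mathcal A_i$ of acceptable FNs, a nonzero base demand vector $a_{i,j}\in\mathbb R_{\ge0}^R$ for each $j\in\mathcal A_i$, and a limit $D_i\in(0,\infty]$. Its utility is

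$$u_i(x)=\min\{v_i(x),D_i\},\qquad v_i(x)=\sum_{j\in\mathcal A_i}\ \min_{r:\,a_{i,j,r}>0}\frac{x_{j,r}}{a_{i,j,r}} .$$

This is the model of [1], which permits zero entries and restricted sets of FNs. An infinite limit can be replaced by any number above $v_i(C)$.

Let $y_{i,j}$ be the number of requests of service $i$ processed at $j\in\mathcal A_i$. The GEG program is

$$\max_{y\ge0}\ \sum_iB_i\ln\sum_jy_{i,j}\quad\text{s.t.}\quad\sum_jy_{i,j}\le D_i\ \ \forall i,\qquad\sum_ia_{i,j,r}\,y_{i,j}\le C_{j,r}\ \ \forall j,r. \tag{1}$$

A solution gives service $i$ the bundle $x_i^*$ with rows $y_{i,j}a_{i,j}$ and the utility $u_i^*=\sum_jy_{i,j}$.

**Lemma 2.1** ([1, Theorem 3.4 and its proof]). *A feasible $y$ is optimal for (1) if and only if there are prices $p\ge0$ such that, with $q_i=\min_{j\in\mathcal A_i}p_j\cdot a_{i,j}$:*

- *(E1) every resource with a positive price is fully allocated;*
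- *(E2) $y_{i,j}>0$ only if $p_j\cdot a_{i,j}=q_i$;*
- *(E3) $q_iu_i^*\le B_i$, with equality whenever $u_i^*<D_i$.*

*The optimal utilities are positive and unique.*

These are the Karush–Kuhn–Tucker conditions of (1), whose constraints are affine. We call the optimal $u_i^*$ the *equilibrium utility* of service $i$.

### C. Mechanism Design Problem

A *mechanism* for a system is a function from reported utilities to allocations. It is deterministic, charges no money, and may leave resources unused. We do not require anonymity, continuity, or efficient computation.

**Definition 2.2.** A mechanism has *incentive ratio at most $\rho$* if, whatever the others report, no report gives a service more than $\rho$ times the utility it obtains by reporting truthfully. It is *strategy-proof* if this holds with $\rho=1$. It *guarantees* $\alpha\in[0,1]$ if, at every truthful profile, each service $i$ obtains utility at least $\alpha u_i^*$.

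**Problem Statement:** For a given system, take the supremum of the guarantees of mechanisms with incentive ratio at most $\rho$. Let $\alpha_N(\rho)$ be the infimum of this value over systems with $N$ services and equal budgets. We seek to determine $\alpha_N(\rho)$.

The proportional sharing baseline of [1] gives $C/N$ to every service. It ignores the reports, and $u_i(C/N)\ge u_i(C)/N\ge u_i^*/N$. Hence $\alpha_N(\rho)\ge1/N$ for all $\rho\ge1$.

**Theorem 2.3.**

*(i) If $1\le\rho<2/\sqrt3$, there are constants $c_\rho$ and $R_\rho$ such that $1/N\le\alpha_N(\rho)\le c_\rho/N$ for all $N$. The upper bound holds already for systems with at most $R_\rho$ resource types.*

*(ii) If $2/\sqrt3\le\rho\le2$, then $\alpha_N(\rho)\ge\min\{\rho^2-1,\rho/2\}$ for all $N$, and $\alpha_N(\rho)$ converges to this value as $N\to\infty$.*

## III. Scaled Equilibrium Mechanism

### A. Externalities and the Gain from Lying

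Fix the reports of all services other than $i$. For a bundle $x\le C$, let $W_i(x)$ be the maximum of $\sum_{k\ne i}B_k\ln u_k(x_k)$ over allocations of $C-x$, with $\ln0=-\infty$. The function $W_i$ does not depend on the report of $i$. Following [2], we measure the *externality* of service $i$ by

$$\eta_i=\frac{W_i(0)-W_i(x_i^*)}{B_i}. \tag{2}$$

**Lemma 3.1.** *Every externality lies in $[0,1]$. Let service $i$ have equilibrium utility $u_i^*$ and externality $\eta$ when it is truthful. Let another report give it equilibrium bundle $x'$ and externality $\xi$. Put $\kappa=v_i(x')/u_i^*$, using the true $v_i$. Then at least one of the following holds:*

*(a) $\kappa\le1+\xi-\eta$;*

*(b) $u_i^*=D_i$, $\kappa>1$, and $\eta\kappa\le\xi$.*

*Proof.* Let $p$ be the prices of Lemma 2.1 at the truthful profile. Every bundle $w$ and service $k$ satisfy $p\cdot w\ge q_kv_k(w)\ge q_ku_k(w)$, and (E2) gives $p\cdot x_k^*=q_ku_k^*$. By (E3), $u_k^*$ maximizes $B_k\ln t-q_kt$ over $0<t\le D_k$. Therefore

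$$B_k\ln u_k(w)-p\cdot w\le B_k\ln u_k^*-p\cdot x_k^* .$$

Sum this over $k\ne i$ for an allocation of $C-x$. By (E1), $\sum_{k\ne i}p\cdot x_k^*=p\cdot(C-x_i^*)$, so

$$W_i(x)\le\sum_{k\ne i}B_k\ln u_k^*-p\cdot(x-x_i^*). \tag{3}$$

Equality holds at $x=x_i^*$, since the equilibrium bundles of the other services attain the bound.

Let $\mu=q_iu_i^*/B_i\le1$. Since $W_i$ is nonincreasing, $\eta\ge0$. Taking $x=0$ in (3) gives $\eta\le\mu$. This proves the first claim at every profile. Taking $x=x'$ gives

$$\xi-\eta\ge\mu(\kappa-1).$$

If (a) fails, then $\kappa-1>\mu(\kappa-1)$. This forces $\mu<1$ and $\kappa>1$. By (E3), $u_i^*=D_i$. Finally, $\eta(\kappa-1)\le\mu(\kappa-1)\le\xi-\eta$, which gives $\eta\kappa\le\xi$. ∎

### B. The Mechanism

Fix $2/\sqrt3\le\rho\le2$ and put $\alpha=\min\{\rho^2-1,\rho/2\}$. Define

$$g(\eta)=\max\left\{1,\ \frac\eta\alpha,\ \frac{1+\eta}{\rho},\ \frac{(1+\eta)^2}{4\rho\alpha}\right\}. \tag{4}$$

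**Algorithm 1: Scaled Equilibrium**

1. Solve (1) for the reported utilities, breaking ties by any fixed rule.
2. For each $i$, solve (1) without service $i$ to obtain $W_i(0)$, and compute $\eta_i$.
3. Give service $i$ the bundle $x_i^*/g(\eta_i)$.

PA has the same form, with $e^{\eta}$ in place of $g(\eta)$. The function (4) is chosen to handle both cases of Lemma 3.1.

**Lemma 3.2.** *For all $\eta,\xi\in[0,1]$:*

- *(G1) $g(\eta)\le1/\alpha$;*
- *(G2) $\max\{1,\eta/\alpha\}\le g(\eta)\le\rho\max\{1,\eta/\alpha\}$;*
- *(G3) $(1+\xi-\eta)\,g(\eta)\le\rho\,g(\xi)$.*

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *For $2/\sqrt3\le\rho\le2$ and every system, with arbitrary budgets, Algorithm 1 has incentive ratio at most $\rho$ and guarantees $\min\{\rho^2-1,\rho/2\}$.*

*Proof.* The allocation is feasible because $g\ge1$. Since $v_i(x_i^*)=u_i^*\le D_i$, a truthful service obtains $u_i^*/g(\eta)$. This is at least $\alpha u_i^*$ by (G1).

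Suppose that a lie yields utility $\tau u_i^*$. In the notation of Lemma 3.1, $\tau\le\kappa/g(\xi)$. We must show that $\tau g(\eta)\le\rho$. In case (a), this follows from (G3).

In case (b), the limit gives $\tau\le1$, and (G2) gives $\tau\eta\le\xi/g(\xi)\le\alpha$. Thus $\tau\max\{1,\eta/\alpha\}\le1$. The upper bound in (G2) now gives $\tau g(\eta)\le\rho$. ∎

**Remark 1:** At $\rho=2$ we have $g\equiv1$ on $[0,1]$, so Algorithm 1 is the scheme of [1]. Its ratio of at most 2 agrees with known bounds for Nash welfare maximization [4]–[6].

## IV. Impossibility Results

In this section and the next, all budgets equal one.

### A. Ladder Markets

A *ladder* has rungs $0,1,\dots,L$, where $L\ge1$. Rung $l$ has a price $\pi_l\in[0,1]$ and a limit $d_l\in\{1,\infty\}$, with $d_0=1$. Set $\theta_l=0$ if $d_l=1$, and $\theta_l=1-\pi_l$ otherwise. For $l\ge1$, define

$$\gamma_l=\frac{\pi_{l-1}+\theta_l}{\pi_l+\theta_l}=\begin{cases}\pi_{l-1}/\pi_l,&d_l=1,\\ 1+\pi_{l-1}-\pi_l,&d_l=\infty.\end{cases} \tag{5}$$

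We require the numerator and denominator to be positive. The two expressions in (5) are the extreme gains in the two cases of Lemma 3.1.

Given $\delta>0$, put $n_0=1$, $n_l=\lceil2L\gamma_ln_{l-1}/\delta\rceil$, and $n=\sum_ln_l$. The associated *block* has FNs $0,\dots,L$ and resource types $0,\dots,n$. FN $l$ holds $n_l$ units of type $0$ and one unit of every other type. The block has $\beta=(L+1)n$ services of two kinds.

- *Tenants $i=1,\dots,n$.* Let $s_{i,l}(x)=\min\{x_{l,0},x_{l,i}\}$, which is at most $1$ in any allocation. A tenant *on rung $l\ge1$* has utility $\min\{s_{i,l}+\gamma_ls_{i,l-1},\,d_l\}$. On rung $0$ it has utility $\min\{s_{i,0},1\}$.

- *Fillers.* Each tenant $i$ has $L$ fillers, each with utility $\min\{\sum_lx_{l,i},\,1\}$.

All of these utilities belong to the model of Section II-B. A *placement* assigns exactly $n_l$ tenants to rung $l$, for each $l$.

**Lemma 4.1.** *At every placement, all services of the block have equilibrium utility $1$.*

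*Proof.* Let tenant $i$ be on rung $\sigma(i)$. Process one of its requests at FN $\sigma(i)$, and give its fillers the units of type $i$ at the other $L$ FNs. Set $p_{l,0}=\pi_l$ and $p_{l,i}=\theta_{\sigma(i)}$ for all $l$ and $i\ge1$.

Every resource is fully allocated. Each filler faces the same price, at most $1$, at all FNs, and reaches its limit. A tenant on rung $l$ pays $\pi_l+\theta_l$ per request at FN $l$. If $l\ge1$, then by (5) it faces the same price per request at FN $l-1$. This price equals $1$ if $d_l=\infty$ and is at most $1$ if $d_l=1$. Hence (E1)–(E3) hold. ∎

The next lemma uses only the incentive constraints and the capacities. Given $\lambda_0$, define

$$\lambda_l=\frac{\min\{d_l,\ \gamma_l\lambda_{l-1}\}}{\rho}-\delta,\qquad l=1,\dots,L. \tag{6}$$

**Lemma 4.2.** *Suppose that $\lambda_L>1$. Consider a mechanism with incentive ratio at most $\rho$ on a system containing the block. Fix all reports outside the block. For each tenant, fix an arbitrary report to be used when it is on rung $0$. Then, for at least half of the placements, the tenant $i$ on rung $0$ receives a bundle with $s_{i,0}<\lambda_0$.*

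*Proof.* Choose a placement $\sigma^0$ uniformly at random, and let $i$ be its tenant on rung $0$. Let $\sigma^l$ be the assignment obtained by moving $i$ to rung $l$. Let $w^l$ be the bundle that the mechanism gives $i$ at $\sigma^l$.

Fix $l\ge1$ and condition on $\sigma^l$. This fixes the allocation, while $i$ is uniform among the $n_l+1$ tenants on rung $l$. FN $l-1$ has only $n_{l-1}$ units of type $0$. Hence at most $\gamma_ln_{l-1}/\delta\le n_l/(2L)$ tenants $k$ receive a bundle with $\gamma_ls_{k,l-1}>\delta$. By a union bound, with probability at least $1/2$,

$$\gamma_l\,s_{i,l-1}(w^l)\le\delta\qquad\text{for all }l=1,\dots,L. \tag{7}$$

Assume (7), and suppose that $s_{i,l-1}(w^{l-1})\ge\lambda_{l-1}$. At $\sigma^l$, tenant $i$ can submit its report for rung $l-1$ and receive $w^{l-1}$. This bundle is worth at least $\min\{d_l,\gamma_l\lambda_{l-1}\}$ to it. By (7), its truthful utility is at most $s_{i,l}(w^l)+\delta$. The incentive constraint therefore gives $s_{i,l}(w^l)\ge\lambda_l$.

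Thus (7) and $s_{i,0}(w^0)\ge\lambda_0$ together would imply $s_{i,L}(w^L)\ge\lambda_L>1$, which is infeasible. So $s_{i,0}(w^0)<\lambda_0$ whenever (7) holds. ∎

We can add services to any of our constructions without changing the equilibrium of the others. Give the new services limit $1$ and a separate FN with ample capacity, which is the only FN they accept. We call this *padding*.

### B. Proof of Theorem 2.3(ii)

The lower bound on $\alpha_N(\rho)$ is Theorem 3.3, which also settles $\rho=2$. For $\rho<2$, fix any $\alpha$ with $\min\{\rho^2-1,\rho/2\}<\alpha\le1$, and put $\lambda_0=\alpha$.

- If $\alpha>\rho^2-1$, take $\pi=(1,\alpha,0)$ and $d=(1,1,\infty)$. Then $\gamma_1=1/\alpha$ and $\gamma_2=1+\alpha$. At $\delta=0$, (6) gives $\lambda_2=(1+\alpha)/\rho^2>1$.

- If $\alpha>\rho/2$, take $\pi=(1,0)$ and $d=(1,\infty)$. Then $\gamma_1=2$. At $\delta=0$, (6) gives $\lambda_1=2\alpha/\rho>1$. This case recovers the bound of [3].

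By continuity, $\lambda_L>1$ for some $\delta>0$. For any $N\ge\beta$, pad the resulting block to $N$ services. By Lemma 4.1, a mechanism guaranteeing $\alpha$ gives the tenant on rung $0$ a bundle with $s_{i,0}\ge\alpha$ at every placement. By Lemma 4.2, its incentive ratio exceeds $\rho$. Hence $\alpha_N(\rho)\le\alpha$ for all $N\ge\beta$. ∎

### C. Proof of Theorem 2.3(i)

Fix $1\le\rho<2/\sqrt3$. We first build a ladder that starts at price zero and depends only on $\rho$. We then link many copies of its block through one common FN.

*Step 1: The ladder.* Define

$$K_0=0,\qquad K_{t+1}=\frac{(1+K_t)^2}{4\rho^2}. \tag{8}$$

On $[0,\rho^2-1]$, the function $(1+K)^2/(4\rho^2)-K$ is decreasing. Its value at the right endpoint is $1-3\rho^2/4$, which is positive because $\rho<2/\sqrt3$. The sequence therefore increases by at least this amount at each step until it leaves the interval. Let $T\ge1$ be the first index with $K_T>\rho^2-1$. Then $K_T\le\rho^2/4<1$.

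Take $L=2T+1$, with the following rungs. The last column evaluates (6) at $\delta=0$ and $\lambda_0=1/\rho$.

| Rung $l$ | $d_l$ | $\pi_l$ | $\gamma_l$ | $\lambda_l$ |
|---|---|---|---|---|
| $0$ | $1$ | $0$ | – | $1/\rho$ |
| $2t+1$ $(0\le t<T)$ | $\infty$ | $(1+K_t)/2$ | $(1+K_t)/2$ | $(1+K_t)/(2\rho^2)$ |
| $2t+2$ $(0\le t<T)$ | $1$ | $K_{t+1}$ | $2\rho^2/(1+K_t)$ | $1/\rho$ |
| $2T+1$ | $\infty$ | $0$ | $1+K_T$ | $(1+K_T)/\rho^2$ |

The final entry exceeds $1$. By continuity, we can fix $\delta\in(0,1)$ such that (6), started from $\lambda_0=1/\rho-\delta$, still gives $\lambda_L>1$. The numbers $\delta$, $n$, and $\beta$ depend only on $\rho$.

*Step 2: The system.* For $N\ge\beta$, take $G=\lfloor N/\beta\rfloor$ blocks on disjoint sets of FNs, and pad to $N$ services. All blocks use the same $R_\rho=n+1$ resource types. Add a common FN with unit capacities. Let $z(x)$ be the amount of type $0$ that $x$ contains at this FN.

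Suppose that a mechanism has incentive ratio at most $\rho$ and guarantees $\alpha>0$. Let each tenant $i$, when it is on rung $0$, have utility

$$\min\{s_{i,0}+z/\alpha,\ 1\}. \tag{9}$$

*Step 3: Each tenant on rung $0$ obtains at least $1/\rho$.* Fix a placement in every block, and let one tenant on rung $0$ report $\min\{z,1\}$. Take the allocation and prices from the proof of Lemma 4.1, but move this tenant's request to the common FN, priced at zero.

The resources it vacates have price zero, because $\pi_0=\theta_0=0$. Every other tenant on rung $0$ faces price zero at both of its FNs and reaches its limit. So (E1)–(E3) still hold, and the new report has equilibrium utility $1$.

The mechanism must therefore give this tenant $z\ge\alpha$, which is worth $1$ under (9). By the incentive constraint, the tenant obtains utility at least $1/\rho$ when it reports (9).

*Step 4: Counting.* By Step 3, a tenant on rung $0$ with $s_{i,0}<1/\rho-\delta$ must receive $z>\alpha\delta$. For any choice of placements, there are at most $1/(\alpha\delta)$ such tenants.

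Now choose the $G$ placements independently and uniformly. Apply Lemma 4.2 to each block, conditional on the placements in the others. The expected number of such tenants is at least $G/2$. Since $G\ge N/(2\beta)$,

$$\alpha\le\frac{2}{\delta G}\le\frac{4\beta}{\delta N}.$$

We take $c_\rho=4\beta/\delta$. The bound is trivial for $N<\beta$. ∎

**Remark 2:** For $\rho=1$, the ladder has four rungs, with prices $0,\frac12,\frac14,0$ and forced amounts $1,\frac12,1,\frac54$ at $\delta=0$. At $\rho=2/\sqrt3$, the recursion (8) has the fixed point $1/3=\rho^2-1$, and the construction fails. Algorithm 1 applies from this value on.

**Remark 3:** The loss comes from the choice of equilibrium. PA applied to the functions $v_i$ remains strategy-proof, because $u_i$ is a nondecreasing function of $v_i$. It gives each service a $1/e$ fraction of its utility at the ME that ignores the limits. That ME can be wasteful [1, Proposition 3.3].

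**Remark 4:** Determinism is necessary. Suppose that service $i$ receives $x_i^*$ with probability $e^{-\eta_i}$ and nothing otherwise. This is PA with fractions read as probabilities, as in [7]. It guarantees $1/e$ in expectation, and it is truthful in expectation. Indeed, case (a) of Lemma 3.1 gives $\kappa e^{-\xi}\le e^{-\eta}$, and case (b) gives $u_i^*=D_i$ and $\xi\ge\eta$.

## V. Systems with Few Resource Types

A ladder market has a separate resource type for each tenant of a block. Practical platforms track only a few types. Under exact strategy-proofness, two are enough for the same order of loss.

**Theorem 5.1.** *There is an absolute constant $c$ such that, for every $N$, some system with $N$ equal-budget services and two resource types admits no deterministic strategy-proof mechanism with guarantee above $c/N$.*

*Proof.* See Appendix B. ∎

The proof gives each tenant its own FNs. Scarcity is created by additional services that any strategy-proof mechanism with a good guarantee must serve in full. The constant we obtain is large, and we have not optimized it.

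With one resource type, the utilities are budget-additive [8]. A constant guarantee is still impossible.

**Theorem 5.2.** *Let $Z\ge1$ be an integer and let $N\ge2(Z+1)^2$. There is a system with $N$ equal-budget services and one resource type in which every deterministic strategy-proof mechanism has guarantee below $2/Z$. Hence the worst-case guarantee of such mechanisms is $O(1/\sqrt N)$.*

*Proof.* See Appendix C. ∎

## VI. Related Work

The model and the benchmark are those of [1]. For budget-additive utilities, Bei, Garg, Hoefer, and Mehlhorn [8] characterized the corresponding equilibria by the same kind of convex program.

The closest work is that of Cole, Gkatzelis, and Goel [2]. They introduced the per-agent guarantee and PA for homogeneous utilities. Scaling equilibrium bundles according to externalities is their idea. Their negative example combines individually favored goods with common goods, as does our Theorem 5.2. For linear utilities, Bei, Tao, Wu, and Yang [3] obtain incentive ratio $2^{1-c}$ with guarantee $e^{-c}$, for $c\in[0,1]$, and show that the guarantee cannot exceed $2^{-c}$. Thus the impossibility half of our $\rho/2$ branch is theirs. In both papers, the attainable guarantee stays bounded away from zero.

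The incentive ratio originates in work on Fisher markets [4], [5]. Aziz, Lederer, and Vollen [6] recently proved that the Nash product rule has ratio 2 for concave utilities in budget division. Our fillers impose a unit-demand constraint on the tenants at equilibrium. The prices in Lemma 4.1 therefore resemble those of Nash welfare maximization in matching markets, a setting studied by Abebe, Cole, Gkatzelis, and Hartline [7]. Zeng et al. [9] learn approximately truthful mechanisms for additive utilities with a separate demand limit for each resource.

In computing systems, Dominant Resource Fairness [10] and its extension to heterogeneous servers [11] obtain strategy-proofness by pursuing a different fairness objective. Meskar and Liang [12] show that strategy-proofness, envy-freeness, and Pareto optimality conflict in edge systems with several access points. Our bounds assume neither envy-freeness nor Pareto optimality.

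## VII. Conclusion

We determined the worst-case tradeoff between the incentive ratio of a deterministic mechanism and its per-service approximation of the non-wasteful and frugal ME. For each fixed ratio below $2/\sqrt3$ and equal budgets, proportional sharing is optimal up to a constant factor. From $2/\sqrt3$ to $2$, a scaled equilibrium is asymptotically optimal. We have not determined the threshold for a fixed number of resource types. For one resource type and equal budgets, the best strategy-proof guarantee lies between $1/N$ and $O(1/\sqrt N)$, and its order remains open.

## References

[1] D. T. Nguyen, L. B. Le, and V. Bhargava, "A market-based framework for multi-resource allocation in fog computing," arXiv:1807.09756, 2018.

[2] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division: Allocating divisible items without payments," in *Proc. ACM EC*, 2013. arXiv:1212.1522.

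[3] X. Bei, B. Tao, J. Wu, and M. Yang, "The incentive guarantees behind Nash welfare in divisible resources allocation," arXiv:2308.08903. Preliminary version in *Proc. WINE*, 2023.

[4] N. Chen, X. Deng, and J. Zhang, "How profitable are strategic behaviors in a market?" in *Proc. ESA*, 2011.

[5] N. Chen, X. Deng, H. Zhang, and J. Zhang, "Incentive ratios of Fisher markets," in *Proc. ICALP*, 2012.

[6] H. Aziz, P. Lederer, and J. Vollen, "Approximate strategyproofness in approval-based budget division," arXiv:2605.11736, 2026.

[7] R. Abebe, R. Cole, V. Gkatzelis, and J. D. Hartline, "A truthful cardinal mechanism for one-sided matching," in *Proc. SODA*, 2020. arXiv:1903.07797.

[8] X. Bei, J. Garg, M. Hoefer, and K. Mehlhorn, "Computing equilibria in markets with budget-additive utilities," in *Proc. ESA*, 2016. arXiv:1603.07210.

[9] S. Zeng, S. Bhatt, A. Koppel, and S. Ganesh, "Regularized proportional fairness mechanism for resource allocation without money," arXiv:2501.01111, 2025.

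[10] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and I. Stoica, "Dominant resource fairness: Fair allocation of multiple resource types," in *Proc. USENIX NSDI*, 2011.

[11] W. Wang, B. Liang, and B. Li, "Multi-resource fair allocation in heterogeneous cloud computing systems," *IEEE Trans. Parallel Distrib. Syst.*, vol. 26, no. 10, 2015.

[12] E. Meskar and B. Liang, "Fair multi-resource allocation in mobile edge computing with multiple access points," in *Proc. ACM MobiHoc*, 2020.

## Appendix

### A. Proof of Lemma 3.2

The parameters satisfy $1/3\le\alpha\le1$, $2\alpha\le\rho$, $1+\alpha\le\rho^2$, and $\rho>9/8>343/324$.

*(G1).* The function $g$ is nondecreasing, and $g(1)=\max\{1,1/\alpha,2/\rho,1/(\rho\alpha)\}=1/\alpha$.

*(G2).* The lower bound is immediate. For the upper bound, each term of (4) is nondecreasing in $\eta$, and its ratio to $\eta$ is nonincreasing on $(0,1]$. It therefore suffices to show that $g(\alpha)\le\rho$. Since $1+\alpha\le4\alpha$,

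$$\frac{(1+\alpha)^2}{4\rho\alpha}\le\frac{1+\alpha}{\rho}\le\rho .$$

*(G3).* Put $H=\max\{1+\xi,\ (1+\xi)^2/(4\alpha)\}$, so that $H\le\rho g(\xi)$. We show that each term of $g(\eta)$, multiplied by $1+\xi-\eta\ge0$, is at most $H$.

For the first term this is clear. For the second, $\eta(1+\xi-\eta)\le(1+\xi)^2/4$. For the third, since $\xi\le1$,

$$\frac{(1+\eta)(1+\xi-\eta)}{\rho}\le\frac{(2+\xi)^2}{4\rho}\le\frac{9}{8\rho}(1+\xi)\le H .$$

For the fourth, the inequality of arithmetic and geometric means gives

$$\frac{(1+\eta)^2(1+\xi-\eta)}{4\rho\alpha}\le\frac{(2+\xi)^3}{27\rho\alpha}=:F .$$

If $\xi\le1/3$, then $(2+\xi)^3/(1+\xi)\le343/36$, because this ratio is increasing. With $\alpha\ge1/3$, we get $F\le\frac{343}{324\rho}(1+\xi)\le H$.

If $\xi\ge1/3$, then $(2+\xi)^3/(1+\xi)^2\le343/48$, because this ratio is nonincreasing on $[0,1]$. We get $F\le\frac{343}{324\rho}\cdot\frac{(1+\xi)^2}{4\alpha}\le H$. ∎

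### B. Proof of Theorem 5.1

Let $Z\ge1$ be an integer. We construct a system with at most $7\cdot1001^4Z$ services in which no strategy-proof mechanism guarantees $1/Z$. Padding then gives the theorem with $c=14\cdot1001^4$.

*The system.* For $l=0,\dots,3$, put $n_l=1000\cdot1001^lZ$ and $m_l=n_0+\dots+n_l$. Then $m_l+Z=1001^{l+1}Z$.

There are $n=m_3$ tenants. Tenant $i$ has four FNs $(i,0),\dots,(i,3)$, with resource types $1$ and $2$. All of their capacities are $1$, except that type $2$ has capacity $3$ at $(i,1)$ and $13$ at $(i,2)$. A common FN holds $Z$ units of each type, and $z$ denotes the amount of type $1$ received there.

For tenant $i$, write $s_l=\min\{x_{(i,l),1},x_{(i,l),2}\}\le1$. Its utility on each rung is given below, together with the price vectors that we will use at its four FNs.

| Rung | Utility | $(i,0)$ | $(i,1)$ | $(i,2)$ | $(i,3)$ |
|---|---|---|---|---|---|
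| 0 | $\min\{s_0+z,\,1\}$ | $(0,0)$ | $(0,\frac13)$ | $(0,\frac1{13})$ | $(0,0)$ |
| 1 | $\frac12s_0+s_1$ | $(0,\frac12)$ | $(\frac12,\frac12)$ | $(0,\frac1{13})$ | $(0,0)$ |
| 2 | $\min\{2s_1+\frac12(s_2+s_3),\,1\}$ | $(0,0)$ | $(0,\frac13)$ | $(0,\frac1{12})$ | $(0,\frac1{12})$ |
| 3 | $\frac1{13}s_2+s_3$ | $(0,0)$ | $(0,\frac13)$ | $(0,\frac1{13})$ | $(0,1)$ |

The other services are as follows.

- Each tenant $i$ has one *filler*, with utility $\min\{x_{(i,0),2}+x_{(i,1),1},\,1\}$.
- Each tenant $i$ has two *bidders*, with utilities $x_{(i,1),2}$ and $x_{(i,2),2}$.
- For each $l\in\{0,1,2\}$, there are $n-m_l$ *blockers of level $l$*, with utility $\min\{z+\sum_ix_{(i,l),1},\,1\}$.

There are at most $7n$ services in total. Call an assignment of tenants to rungs *admissible* if, for each $l$, at most $m_l$ tenants are on rungs $0,\dots,l$.

*The equilibrium.* At an admissible assignment, allocate as follows.

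- A tenant on rung $0$, $1$, $2$, or $3$ receives $s_0=1$, $s_1=1$, $s_2=s_3=1$, or $s_3=1$, respectively.
- Its filler is served at $(i,1)$ if the tenant is on rung $0$, and at $(i,0)$ otherwise.
- Each bidder receives what remains of its resource.
- Each blocker of level $l$ receives the unit of type $1$ at a distinct FN $(i,l)$ whose tenant is on a rung above $l$. These units are otherwise unused, and there are at least $n-m_l$ of them.

Use the tabulated prices, and price the common FN at zero. Every resource with a positive price is fully allocated. Each tenant has utility $1$ and faces the same price per request at all of its acceptable FNs. This price is $0,1,\frac16,1$ on rungs $0,1,2,3$, respectively. Each filler faces two equal prices of at most $\frac12$ and reaches its limit. Each bidder spends exactly $1$. Each blocker reaches its limit at price zero. Hence (E1)–(E3) hold.

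*Services that must be served in full.* Suppose that a strategy-proof mechanism guarantees $1/Z$. Let a blocker, or a tenant on rung $0$, report $\min\{z,Z\}$. Moving it to the unused common FN and serving $Z$ requests there preserves (E1)–(E3), since it vacates only resources of price zero. The mechanism must therefore give it $z\ge1$.

By strategy-proofness, all blockers and all tenants on rung $0$ obtain utility $1$ at every admissible assignment. The blockers of level $l$ thus hold at least $n-m_l-Z$ of the $n$ units of type $1$ at the FNs $(i,l)$. Consequently,

$$\sum_{\text{tenants}}s_l\le m_l+Z=\frac{n_{l+1}}{1000},\qquad l=0,1,2. \tag{10}$$

*The contradiction.* Let $\delta=1/200$. Choose a uniformly random assignment $\sigma^0$ with $n_l$ tenants on each rung $l$, and a uniformly random tenant $i$ on rung $0$. Let $\sigma^l$ be obtained by moving $i$ to rung $l$. Each $\sigma^l$ is admissible. Conditional on $\sigma^l$, tenant $i$ is uniform among the tenants on rung $l$, of which there are at least $n_l$.

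At $\sigma^0$, tenant $i$ receives $z>\delta$ with probability at most $Z/(\delta n_0)=1/5$. For $l\ge1$, (10) shows that at $\sigma^l$ it receives $s_{l-1}>\delta$ with probability at most $1/5$. Fix an outcome in which none of these four events occurs. We compare each truthful bundle of tenant $i$ with its bundle on the preceding rung.

- At $\sigma^0$, its utility is $1$, so $s_0\ge1-\delta$.
- At $\sigma^1$, its utility is at least $(1-\delta)/2$, so $s_1\ge\frac12-\delta$.
- At $\sigma^2$, its utility is at least $1-2\delta$, so $s_2+s_3\ge2-8\delta$.
- At $\sigma^3$, the preceding bundle is worth at least $\frac{14}{13}-8\delta>1.03$, because $s_2,s_3\le1$. Its truthful utility is at most $1+\delta/13<1.001$.

The last comparison contradicts strategy-proofness. ∎

### C. Proof of Theorem 5.2

Put $k=2Z^2$. Each service $i$ has its own FN of capacity $1$, and a common FN has capacity $k+Z$. Let $s_i$ and $z_i$ be the amounts that $i$ receives at its own FN and at the common FN. Call a service *limited* if its utility is $\min\{s_i+z_i,2\}$, and *unlimited* if its utility is $s_i+z_i/Z$. Suppose that a strategy-proof mechanism guarantees $2/Z$.

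Consider a profile with at most $k$ limited services, the rest being unlimited. Let one limited service $i$ report $\min\{z_i,Z\}$. We claim that this report has equilibrium utility $Z$. Otherwise, by (E3), the common FN has price $p>1/Z$.

For an unlimited service $j$, (E3) gives $q_j>0$. Its own FN then has a positive price, so $j$ receives all of it. Hence $u_j^*\ge1$ and $q_j\le1<Zp$, and $j$ buys nothing at the common FN.

A limited service that buys at the common FN faces a price of at least $p$ at its own FN. It receives all of that FN, and so it buys at most one common unit. The common FN is therefore not fully allocated, contrary to (E1). This proves the claim.

The mechanism must answer the report with $z_i\ge2$. By strategy-proofness, every limited service obtains utility $2$ at all of these profiles. In particular, it receives $z_i\ge2-s_i\ge1$.

With exactly $k$ limited services, their amounts $s_i$ sum to at least $2k-(k+Z)=k-Z$. The average of $s_i+z_i/Z$ over these services is therefore at least

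$$1-\frac Zk+\frac1Z=1+\frac1{2Z}.$$

With exactly $k-1$ limited services, the unlimited services share at most $Z+1$ common units. Since $N-k+1\ge4Z+3$, their average utility is at most

$$1+\frac{Z+1}{Z(N-k+1)}<1+\frac1{2Z}.$$

Choose uniformly a set $S$ of $k-1$ limited services and an unlimited service $i\notin S$. Given $S\cup\{i\}$, service $i$ is uniform in that set. By the two bounds, $i$ gains in expectation by reporting that it is limited. It therefore gains for some pair $(S,i)$, which contradicts strategy-proofness. ∎
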